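\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{\mathbb{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hw}{\widehat w}
\newcommand{\bw}{\overline w}

\begin{document}

\title{Best Iterates of Homotopic Gradient Descent\\ for the Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homotopic subgradient method of Molitor, Needell and Ward approaches the hard-margin SVM by minimizing the hinge loss under a shrinking regularizer. They observed that the method speeds up considerably when each stage returns its best iterate instead of its average. We ask how large this gain is, and show that it is governed by Diophantine approximation. For almost every separable dataset, with stochastic subgradients and the classical step sizes $1/(\lambda i)$, the error after $k$ updates is $k^{-1-1/m+o(1)}$, where $m$ is the number of support vectors. The same exponent holds for the best objective value of Pegasos. Full-batch subgradients attain it under an angle condition that is automatic for $m\le2$. On an open set of three-point datasets they attain only $k^{-1+o(1)}$, so sampling is polynomially faster there. For the original constant step sizes, we prove a polynomial gain over averaging when the support vectors satisfy the angle condition and span the data.
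\end{abstract}

\section{Introduction}

On separable data, many training methods select the classifier of maximal margin, and the speed of this selection has been studied closely \cite{soudry,JT,JST,WMW}. For the hinge loss, Molitor, Needell and Ward \cite{MNW} analyze a homotopic method. It runs subgradient descent in stages with decreasing regularization $\lambda$, and begins each stage at the average of the previous one. They bound its distance to the hard-margin solution $w^*$ by $O(k^{-1/6+\delta})$ after $k$ updates.

In \cite[Section 6.4]{MNW} they also try beginning each stage at the previous stage's iterate of smallest objective value, and report a much smaller $L_2$ error. Convex analysis gives no reason for this. Its usual bound for the best iterate comes from bounding a minimum by a mean, so it is the same as the bound for the average. How much does one gain by keeping the best iterate, and why?

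We find that the gain is arithmetic. Near $w^*$, an update adds whole copies of support vectors and shrinks the weights. After rescaling, the error therefore follows a rotation of an $m$-dimensional torus, whose rotation vector is proportional to the dual SVM solution. An iterate can be unusually good only when this rotation passes near zero, which in $k$ steps it does to within about $k^{-1/m}$. This is Dirichlet's exponent for simultaneous approximation. The rotation determines the error only modulo a lattice, however. The main task is to decide whether the algorithm is at the right lattice point at the right time, and the answer depends on how the subgradients are formed.

\subsection{Contributions}

We determine the exact exponent of the best iterate for almost every separable dataset, both for a stochastic homotopic method and for Pegasos \cite{pegasos}. For full-batch subgradients we give a geometric condition under which the exponent is the same, and an open set of data on which it is not. We also compare the two ways of ending a stage under the original parameters of \cite{MNW}.

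If a sufficiently small $\lambda$ is known, the standard analysis of the primal subgradient method gives $O(1/k)$ in objective value and $O(k^{-1/2})$ in distance \cite{LSB,SZ}. A hinge loss with a growing threshold has margin gap $O(1/k)$ \cite{lizama}. Our rate $k^{-1-1/m+o(1)}$ is polynomially faster than these, and the homotopic method needs no knowledge of the data. We know of no earlier bound below $1/k$ for these step sizes. Our results are asymptotic statements about a fixed dataset. They do not compete with the linear rates of other algorithms, such as dual methods \cite{KNS}, restarts with geometric step decay on polyhedral problems \cite{YL}, or norm rescaling \cite{WMW}. A dual homotopy for the hinge loss is studied in \cite{APRV}.

Two ingredients have precedents. Panagiotakopoulos and Tsampouka \cite{PT} noted that steps $1/(\lambda i)$ turn the method into a perceptron whose error counts act as dual variables. Reducing a greedy recursion to a map of a torus is familiar from $\Sigma\Delta$ quantization \cite{GT} and error diffusion \cite{adler}, where an angle condition also plays a role, and related dynamics occur in herding \cite{CW}. Our new tools are two steering lemmas, which use the max-margin geometry to bring the iterates to a prescribed lattice point.

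\subsection{Organization}

Section~\ref{sec:setup} describes the methods and Section~\ref{sec:main} states the results. The main theorem is proved in Section~\ref{sec:proof} and the others in Section~\ref{sec:rest}, using lemmas proved in Appendix~\ref{sec:lemmas}. Section~\ref{sec:impl} discusses cost and limitations.

\section{Problem Setup}\label{sec:setup}

Let $(x_j,y_j)\in\R^d\times\{-1,1\}$, $1\le j\le n$, be linearly separable. Put $z_j=y_jx_j$ and $R=\max_j\norm{z_j}$. The hard-margin solution $w^*$ minimizes $\norm w$ subject to $z_j^\top w\ge1$ for all $j$, and its margin is $\gamma=1/\norm{w^*}$. The \emph{support vectors} are the points with $z_j^\top w^*=1$. We number them $z_1,\dots,z_m$, set $Z=[z_1\cdots z_m]$ and $G=Z^\top Z$, and let $P$ be the orthogonal projection onto their span.

\begin{assumption}\label{ass}
The data are separable, the support vectors are linearly independent, and $w^*=Z\alpha$ with $\alpha_j>0$ for all $j\le m$.
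\end{assumption}

This holds for Lebesgue-almost every separable dataset \cite[Appendix B]{soudry}, and we assume it throughout. It gives
\begin{equation}\label{eq:ids}
G\alpha=\one,\qquad \one^\top\alpha=\gamma^{-2},\qquad \ip{w^*}{Zv}=\one^\top v\quad(v\in\R^m).
\end{equation}
The regularized objective is
\[
F_\lambda(w)=\frac\lambda2\norm w^2+\frac1n\sum_{j=1}^n\max(0,1-z_j^\top w).
\]
By the optimality conditions, $w^*$ minimizes $F_\lambda$ exactly when $\lambda\le\lambda':=1/(n\max_j\alpha_j)$. By \eqref{eq:ids}, $\lambda'\le\gamma^2$.

Call point $j$ \emph{violated} at $w$ if $z_j^\top w\le1$. All the methods below use the update
\begin{equation}\label{eq:update}
w_{i+1}=(1-\lambda\eta_i)w_i+\eta_ig_i,\qquad
g_i=\frac1b\sum_{j\in J_i:\ z_j^\top w_i\le1}z_j .
\end{equation}
For \emph{full-batch} subgradients, $b=n$ and $J_i=\{1,\dots,n\}$. For \emph{stochastic} subgradients, $b=1$ and $J_i$ is a single index, drawn uniformly and independently. The points that appear in the sum are said to \emph{fire} at step $i$.

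Algorithm~\ref{alg} combines the homotopy and the best-iterate rule of \cite{MNW} with the \emph{harmonic} step sizes $\eta_i=1/(\lambda(i+1))$.

\begin{algorithm}
\caption{Best-iterate homotopic method with harmonic steps}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data $\{z_j\}$ and an exponent $0<p<1$
\State $\hw_0=0$
\For{$s=1,2,\dots$}
 \State $\lambda_s=s^{-p}$, \ $\tau_s=2^s$, \ $t_s=4^s$, \ $w_{\tau_s}=\hw_{s-1}$
 \For{$i=\tau_s,\dots,t_s-1$}
  \State $w_{i+1}=\frac{i}{i+1}w_i+\frac1{\lambda_s(i+1)}g_i$
 \EndFor
 \State $\hw_s=$ a minimizer of $F_{\lambda_s}$ among the $w_i$ with $\tau_s<i\le t_s$
\EndFor
\end{algorithmic}
\end{algorithm}

We also study the \emph{constant-step scheme}, which starts at $0$. Its stage $s$ makes $t_s\sim s^r$ full-batch updates with $\lambda_s\sim s^{-p}$ and a fixed step $\eta_s\sim c_0s^{-q}$, where
\begin{equation}\label{eq:pqr}
c_0>0,\qquad 0<p<1,\qquad p<q<r-p .
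\end{equation}
The stage produces $w_1,\dots,w_{t_s}$. In the averaged version, their mean $\bw_s$ starts the next stage. In the best-iterate version, a minimizer $\hw_s$ of $F_{\lambda_s}$ among them does. The parameters of \cite{MNW} are $r>2p$ and $q=\frac r2+\min\{\frac{r-2p}{2(1+\epsilon_0)},1-p\}$, where $\epsilon_0>0$ can be made arbitrarily small. They always satisfy \eqref{eq:pqr}.

\begin{definition}
The support vectors are \emph{obtuse} if $G_{ij}<\gamma^2$ for all $i\ne j$.
\end{definition}

The component of a support vector $z_j$ orthogonal to $w^*$ is $z_j-\gamma^2w^*$, and these components have inner products $G_{ij}-\gamma^2$. So the definition asks that they meet at obtuse angles. This is automatic for $m\le2$, since for $m=2$ they are nonzero and their $\alpha$-weighted sum vanishes. It also holds for orthogonal support vectors and for small perturbations of them.

\section{Main Results}\label{sec:main}

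We write $k$ for the total number of updates made by the end of stage $s$.

\begin{theorem}\label{thm:main}
For almost every separable dataset, Algorithm~\ref{alg} with stochastic subgradients satisfies, almost surely,
\[
\norm{\hw_s-w^*}=k^{-1-1/m+o(1)} .
\]
With full-batch subgradients, the same holds for almost every separable dataset whose support vectors are obtuse.
\end{theorem}

This is both an upper and a lower bound. By the argument of \cite[Lemma 3.4]{MNW}, the angle gap is then at most $k^{-2-2/m+o(1)}$ and the margin gap at most $k^{-1-1/m+o(1)}$. The same exponent appears without any homotopy.

\begin{theorem}\label{thm:peg}
Fix $\lambda>0$, and run \eqref{eq:update} from $w_0=0$ with stochastic subgradients and harmonic steps (Pegasos without projection). For almost every separable dataset with $\lambda'>\lambda$, almost surely,
\[
\min_{1\le i\le k}F_\lambda(w_i)-F_\lambda(w^*)=k^{-1-1/m+o(1)} .
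\]
\end{theorem}

\subsection{Constant step sizes}

The next theorem concerns the two methods compared experimentally in \cite{MNW}. Part (a) is the baseline against which (b) is measured.

\begin{theorem}\label{thm:const}
Consider the constant-step scheme.
\begin{enumerate}
\item[(a)] The averaged version satisfies $\liminf_s\norm{\bw_s-w^*}/\eta_s\ge\gamma/(2n)$.
\item[(b)] For almost every separable dataset whose support vectors are obtuse and span the data, the best-iterate version satisfies, for every $\delta>0$,
\[
\norm{\hw_s-w^*}=O\big(\eta_s(\lambda_s+\eta_s^{1/m-\delta})\big).
\]
\end{enumerate}
\end{theorem}

For example, take the recommended values $p=1/2$, $r=2$ and planar data with two support vectors. For almost all such data, the ratio of the two errors is $O(k^{-1/6})$.

\subsection{Datasets on which the full batch gains nothing}

The angle condition cannot simply be dropped.

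\begin{theorem}\label{thm:neg}
There is a nonempty open set $\mathcal O$ of datasets with $n=d=m=3$ on which the full-batch Algorithm~\ref{alg} has error $k^{-1+o(1)}$, and the best-iterate version of the constant-step scheme has error $\Theta(\eta_s)$.
\end{theorem}

Thus, almost everywhere on $\mathcal O$, replacing the full subgradient in Algorithm~\ref{alg} by a one-sample estimate improves the exponent from $1$ to $4/3$. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & $L_2$ error & Source\\
\midrule
Constant steps, average & $O(k^{-1/6+\delta})$ & \cite{MNW}\\
Known $\lambda\le\lambda'$, weighted average & $O(k^{-1/2})$ & \cite{LSB}\\
\midrule
Constant steps, average & $\Omega(k^{-1/2})$ & Theorem~\ref{thm:const}\\
Constant steps, best iterate, $m=d=2$ & $O(k^{-2/3+\delta})$ & Theorem~\ref{thm:const}\\
Algorithm~\ref{alg}, stochastic or obtuse & $k^{-1-1/m+o(1)}$ & Theorem~\ref{thm:main}\\
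Algorithm~\ref{alg}, full batch on $\mathcal O$ & $k^{-1+o(1)}$ & Theorem~\ref{thm:neg}\\
\bottomrule
\end{tabular}
\caption{Convergence rates. The constant-step rows use the parameters of \cite{MNW} with $p=1/2$ and $r=2$; there $\delta\to0$ as $\epsilon_0\to0$.}\label{tab}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:growth} relates objective values to distances, and Lemma~\ref{lem:drift} returns the rescaled error to a bounded set. Lemma~\ref{lem:dioph} locates the times at which the torus rotation is near zero. Lemmas~\ref{lem:stoch} and~\ref{lem:batch} steer the iterates to the right lattice point at such a time, and Lemma~\ref{lem:land} combines these facts.

\subsection{Useful lemmas}

Fix $\bar\lambda<\lambda'$. The lemmas concern updates with a fixed parameter $0<\lambda\le\bar\lambda$. Positive constants $c,C$ may change from line to line, and depend on the data and $\bar\lambda$ but not on $\lambda$. Inequalities between vectors are entrywise, and $|D|=\one^\top D$ for $D\ge0$. Congruences are modulo $\Z^m$, and $\tnorm\cdot$ is the sup-norm distance to the nearest integer point. Let $\cF_i$ be the history that determines $w_i$, and let $\bar g(w)$ be the full-batch vector of \eqref{eq:update} at $w$. Then $\E[g_i\mid\cF_i]=\bar g(w_i)$. Also $\norm{g_i-\lambda w^*}\le2R$, because $\lambda\norm{w^*}\le\gamma\le R$.

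\begin{lemma}\label{lem:growth}
There is $\mu>0$, independent of $\lambda$, such that for all $w=w^*+\omega$,
\begin{align}
\ip{\omega}{\bar g(w)-\lambda w^*}&\le-\mu\lambda\norm{P\omega},\label{eq:mono}\\
F_\lambda(w)-F_\lambda(w^*)&\ge\tfrac\lambda2\norm\omega^2+\mu\lambda\norm{P\omega}.\label{eq:growth}
\end{align}
If only support vectors are violated at $w$, then $F_\lambda(w)-F_\lambda(w^*)\le\frac\lambda2\norm\omega^2+C\norm{P\omega}$. If no point is violated, $C$ may be replaced by $\lambda\norm{w^*}$.
\end{lemma}

Fix $0<\rho\le\mu/16$ so small that only support vectors can be violated within distance $\rho$ of $w^*$. We call iterates in this ball \emph{local}. Define the rescaled error by $u_i=\lambda i(w_i-w^*)$ for harmonic steps, and by $u_i=(w_i-w^*)/\eta$ for a constant step $\eta$. Then \eqref{eq:update} reads
\begin{equation}\label{eq:u}
u_{i+1}=u_i+g_i-\lambda w^*+e_i,\qquad
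e_i=\begin{cases}0&\text{(harmonic steps)},\\-\lambda(w_i-w^*)&\text{(constant step)}.\end{cases}
\end{equation}
Define $v_i,\tilde e_i\in\R^m$ by $Zv_i=bPu_i$ and $Z\tilde e_i=bPe_i$, and put $\nu=b\lambda$. Apart from the harmonic index $i=0$, support vector $j$ is violated at $w_i$ exactly when $(Gv_i)_j\le0$. If $w_i$ is local, or if $n=m$, then
\begin{equation}\label{eq:v}
v_{i+1}=v_i+\chi_i-\nu\alpha+\tilde e_i,
\end{equation}
where $\chi_i\in\{0,1\}^m$ marks the points that fire. For harmonic steps this gives the rotation $v_{i+1}\equiv v_i-\nu\alpha$, and moreover $(I-P)u_{i+1}=(I-P)u_i$.

\begin{lemma}\label{lem:drift}
Let $l<h$.
\begin{enumerate}
\item[(i)] For harmonic steps,
\[
\Pr\Big(\max_{l\le i\le h}\norm{u_i}>(h/2)^{3/4}\,\Big|\,\cF_l\Big)\le C(\norm{u_l}^2+h)h^{-3/2}.
\]
\item[(ii)] Let $L$ be the event that $w_l,\dots,w_{h-1}$ are local. For either step rule and a constant $\theta>0$,
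\[
\E\big[e^{\theta\norm{Pu_h}}1_L\mid\cF_l\big]\le C\big(1+e^{\theta\norm{Pu_l}-c\lambda(h-l)}\big).
\]
\item[(iii)] For either step rule, full-batch subgradients and small $\lambda$, on $L$,
\[
\one^\top v_h\ge\min\{\one^\top v_l+(h-l)/2,\,-C\lambda\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dioph}
Let $t_s=4^s$, let $\nu_s>0$ be a bounded sequence with $\nu_s=t_s^{o(1)}$, and fix $\zeta\in\R^m$. For almost every $\alpha\in\R^m$, every $0<\delta<1/m$ and all large $s$:
\begin{enumerate}
\item[(i)] $\tnorm{\zeta-N\nu_s\alpha}\ge N^{-1/m}t_s^{-\delta}$ for all integers $1\le N\le t_s$.
\item[(ii)] For every $v\in\R^m$, any $\lceil t_s^{1-\delta/3}\rceil$ consecutive integers include an $N$ with $\tnorm{v-N\nu_s\alpha}\le t_s^{-1/m+\delta}$.
\end{enumerate}
Write $Pz_j=Z\zeta_j$ for $j>m$. For almost every separable dataset, the dual vector $\alpha$ satisfies (ii), and satisfies (i) for each integer combination $\zeta$ of the $\zeta_j$, including $\zeta=0$.
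\end{lemma}

The first steering lemma says that some sequence of samples reaches the right lattice point, whatever the geometry.

\begin{lemma}\label{lem:stoch}
Use harmonic steps and stochastic subgradients. For every $B$ there is $K$, independent of $\lambda$, with the following property. Suppose that $\ell\ge K/\lambda$ is an integer and
\[
\norm{v_l}_\infty\le B,\qquad \norm{u_l}+2R\ell\le\rho\lambda l,\qquad
v_l-\ell\lambda\alpha\equiv\xi\quad\text{with }\norm\xi_\infty\le c\lambda .
\]
Then $\Pr(v_{l+\ell}=\xi\mid\cF_l)\ge n^{-\ell}$.
\end{lemma}

The second says that for obtuse support vectors the full batch is forced to reach it. Here $D_i$ counts the firings still needed.

\begin{lemma}\label{lem:batch}
If the support vectors are obtuse, there is $\epsilon_1>0$ with the following property. Let $w_l,\dots,w_h$ be local full-batch iterates. Given $D_l\in\Z^m$ with $D_l\ge0$, set $D_{i+1}=D_i-\chi_i$ and $f_i=v_i+D_i$. Suppose that
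\[
\one^\top v_i\ge-\epsilon_1\quad\text{and}\quad\operatorname{dist}(f_i,\R\alpha)\le\epsilon_1\qquad(l\le i\le h),
\]
that $Gf_i>0$ for $l\le i<h$, and that $\norm{f_h}\le\epsilon_1$. Then $v_h=f_h$.
\end{lemma}

\begin{lemma}\label{lem:land}
For each $s$, consider harmonic iterates $w_i$, $t_s/2\le i\le t_s=4^s$, with a parameter $\lambda_s$ such that $1/\lambda_s=o(s)$. Let $\mathcal G_s$ be the event that $\norm{u_i}\le t_s^{3/4}$ for all these $i$. Suppose that $\alpha$ satisfies Lemma~\ref{lem:dioph}(ii) with $\nu_s=b\lambda_s$. In the full-batch case, suppose also that the support vectors are obtuse and $\lambda_s\to0$. Then almost surely, for every $\delta>0$ and all large $s$ for which $\mathcal G_s$ occurs, some $h\in[t_s/2,t_s]$ has $\norm{v_h}_\infty\le t_s^{-1/m+\delta}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $t=t_s$, $\tau=\tau_s=\sqrt t$ and $E_s=\norm{\hw_s-w^*}$, and let $A\lesssim B$ mean $A\le t^{o(1)}B$. Note that $\lambda_s=t^{o(1)}$, $t_{s-1}=t/4$ and $k=\Theta(t)$. All statements hold almost surely for large $s$.

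\emph{Step 1: a first bound.} Each update is a convex combination of $w_i$ and $g_i/\lambda_s$. Hence $\norm{w_i}\le R/\lambda_s$ and $\norm{u_\tau}\le2R\sqrt t$. By Lemma~\ref{lem:drift}(i) and the Borel--Cantelli lemma, $\mathcal G_s$ occurs. Lemma~\ref{lem:land} then gives an index $h\ge t/2$ with $\norm{P(w_h-w^*)}\lesssim t^{-1-1/m}$. Since $F_{\lambda_s}(\hw_s)\le F_{\lambda_s}(w_h)$, Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:boot}
E_s^2+\norm{P(\hw_s-w^*)}\lesssim t^{-1-1/m}+\norm{(I-P)w_h}^2 .
\end{equation}
On $\mathcal G_s$ we have $\norm{w_h-w^*}\lesssim t^{-1/4}$, so $E_s\lesssim t^{-1/4}$.

\emph{Step 2: the error in the span of the support vectors.} Applying Step 1 to the previous stage gives $\norm{u_\tau}\le\tau^{0.6}$. On this event, use Lemma~\ref{lem:drift}(i) with endpoints $2\tau,4\tau,\dots,t$. The conditional probability that $\norm{u_i}>i^{3/4}$ somewhere in the stage is $O(\tau^{-0.3})$, which is summable in $s$. So the whole stage is local, and
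\begin{equation}\label{eq:perp}
(I-P)w_i=\frac\tau i\,(I-P)\hw_{s-1}\qquad(\tau\le i\le t).
\end{equation}
The last term of \eqref{eq:boot} is therefore at most $4E_{s-1}^2/t$. This gives $E_s^2\lesssim1/t$. Inserting that bound in turn gives
\begin{equation}\label{eq:par}
\norm{P(\hw_s-w^*)}\lesssim t^{-1-1/m}+t^{-2}\lesssim t^{-1-1/m}.
\end{equation}

\emph{Step 3: the lower bound.} Let $i>\tau$ be the selected index, so that $\hw_s=w_i$. By \eqref{eq:v}, $v_i-v_\tau\equiv-(i-\tau)\nu\alpha$. Lemma~\ref{lem:dioph}(i) with $\zeta=0$ gives $i^{-1/m}\lesssim\norm{v_i}+\norm{v_\tau}$. By \eqref{eq:par} for the previous stage,
\[
\norm{v_\tau}\lesssim t^{-1/2-1/m}\le t^{-1/2}i^{-1/m}.
\]
Hence $i^{-1/m}\lesssim\norm{v_i}$, that is,
\begin{equation}\label{eq:low}
i^{-1-1/m}\lesssim\norm{P(\hw_s-w^*)} .
\end{equation}
As $i\le t$, we obtain $t^{-1-1/m}\lesssim E_s$.

\emph{Step 4: the orthogonal error.} Comparing \eqref{eq:par} with \eqref{eq:low} shows that $t\lesssim i$. By \eqref{eq:perp}, $\norm{(I-P)\hw_s}\le t^{-1/3}\norm{(I-P)\hw_{s-1}}$. This component thus decays faster than every power of $t$, and \eqref{eq:par} gives $E_s\lesssim t^{-1-1/m}$.
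\end{proof}

\section{Proofs of the Remaining Theorems}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:peg}}

\begin{proof}
Take $\bar\lambda=\lambda$ and $t=t_s=4^s$. Since $u_0=0$, Lemma~\ref{lem:drift}(i) at dyadic endpoints shows that almost surely $\norm{u_i}\le i^{3/4}$ for all large $i$. From then on the iterates are local and $(I-P)u_i$ is constant. Lemmas~\ref{lem:land} and~\ref{lem:growth} give an index $h\in[t/2,t]$ with
\[
F_\lambda(w_h)-F_\lambda(w^*)\lesssim t^{-1-1/m}+t^{-2}.
\]

For the lower bound, let $N_j(i)$ count the firings of point $j$ before step $i$. Then $\lambda iw_i=\sum_jN_j(i)z_j$, so
\[
v_i\equiv\sum_{j>m}N_j(i)\zeta_j-i\lambda\alpha .
\]
The points $j>m$ fire finitely often, so the sum takes finitely many values. Applying Lemma~\ref{lem:dioph}(i) to each value gives $i^{-1/m}\lesssim\norm{v_i}$, uniformly for $1\le i\le t$. By \eqref{eq:growth}, $F_\lambda(w_i)-F_\lambda(w^*)\ge c\norm{v_i}/i\ge t^{-1-1/m-o(1)}$. This proves the theorem for $k=t_s$, and monotonicity in $k$ gives the rest.
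\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

\begin{proof}
Take $s$ large and drop it from $\lambda,\eta,t$. By \eqref{eq:pqr}, $\eta/\lambda\to0$ and $\lambda\eta t$ grows like a positive power of $s$. We have
\[
w_{i+1}-w^*=(1-\lambda\eta)(w_i-w^*)+\eta(g_i-\lambda w^*).
\]
Squaring, using \eqref{eq:mono} and iterating,
\begin{equation}\label{eq:contr}
\norm{w_i-w^*}^2\le(1-\lambda\eta)^i\norm{w_0-w^*}^2+4R^2\eta/\lambda .
\end{equation}

(a) Averaging \eqref{eq:contr} gives
\[
\norm{\bw_s-w^*}^2\le\frac{\norm{\bw_{s-1}-w^*}^2}{\lambda\eta t}+\frac{4R^2\eta}\lambda .
\]
So $\norm{\bw_s-w^*}^2=O(\eta/\lambda)$, and by \eqref{eq:contr} the same holds for every iterate of the stage. Put $a_i=\one^\top v_i=n\ip{w^*}{w_i-w^*}/\eta$. Then $a_0^2=O(1/(\lambda\eta))=o(t)$. By Lemma~\ref{lem:drift}(iii), the first $\lceil2|a_0|\rceil$ terms $a_i$ have sum at least $-o(t)$, and all later terms are at least $-C\lambda$.

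By \eqref{eq:v}, $a_{i+1}-a_i$ equals $-(1+o(1))n\lambda/\gamma^2$ modulo $1$, uniformly in $i$. The fractional parts $\{a_i\}$ thus circle $\R/\Z$ in vanishing steps of asymptotically equal length. Since $\lambda t\to\infty$, they become equidistributed. In particular, only $o(t)$ terms lie in $[-C\lambda,0)$. Each nonnegative term satisfies $a_i\ge\{a_i\}$. Therefore $\frac1t\sum_ia_i\ge\frac12-o(1)$, and
\[
\norm{\bw_s-w^*}\ge\gamma\ip{w^*}{\bw_s-w^*}\ge\big(\tfrac12-o(1)\big)\gamma\eta/n .
\]

(b) Once $\lambda\eta<1$, each update is a convex combination of $w_i$ and $g_i/\lambda$, so $\norm{w_0}=O(1/\lambda)$. By \eqref{eq:contr}, the second half of the stage is local, with $\norm{u_i}=O((\lambda\eta)^{-1/2})=o(\lambda t)$. The support vectors span the data, so $u_i=Pu_i$. Lemma~\ref{lem:drift}(ii) and (iii) now give
\begin{equation}\label{eq:quarter}
\norm{v_i}\le C\quad\text{and}\quad\one^\top v_i\ge-C\lambda\qquad\text{for } l:=\lceil3t/4\rceil\le i\le t .
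\end{equation}
In this range $\norm{\tilde e_i}=O(\lambda\eta)$.

We may assume $\delta<1/m$. Put $T=\eta^{1/m-1}$ and $\epsilon=\lambda+\eta^{1/m-\delta}$, and let $K$ be a large constant. We claim that there is $\sigma\in[K,K+CT]$ with
\[
v_l-\sigma\alpha\equiv\xi,\qquad\norm\xi_\infty\le\epsilon .
\]
The values of $\sigma$ that make the last coordinate an integer form a progression with difference $1/\alpha_m$. This settles $m=1$. For $m\ge2$, apply Lemma~\ref{lem:dioph}(ii) in dimension $m-1$ to $(\alpha_j/\alpha_m)_{j<m}$, with $\nu_s=1$. This excludes only a null set of $\alpha$, and hence of datasets, as in the proof of that lemma. Among $\lceil T\rceil$ consecutive terms of the progression, one then has error at most $T^{-1/(m-1)+o(1)}=\eta^{1/m-o(1)}$. The claim follows.

For $K$ large, $D_l=\xi+\sigma\alpha-v_l$ is a nonnegative integer vector. Define $f_i$ as in Lemma~\ref{lem:batch}, so that $f_{i+1}=f_i-\nu\alpha+\tilde e_i$. The quantity $\sigma_i=\sigma-(i-l)\nu$ stays nonnegative for $O(T/\lambda)=o(t)$ steps. Over these steps the errors $\tilde e_i$ add up to $O(\eta T)=O(\eta^{1/m})$, so $\norm{f_i-\sigma_i\alpha}\le C\epsilon$.

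Since $G\alpha=\one$, there is a constant $K'$ such that $Gf_i>0$ whenever $\sigma_i\ge K'\epsilon$. Let $h$ be the last index with $\sigma_h\ge K'\epsilon$. Then $\norm{f_h}=O(\epsilon)$, and Lemma~\ref{lem:batch} gives $v_h=f_h$. So no point is violated at $w_h$, and $\norm{w_h-w^*}=O(\eta\epsilon)$. By the last statement of Lemma~\ref{lem:growth}, $F_\lambda(w_h)-F_\lambda(w^*)=O(\lambda\eta\epsilon)$. Finally, \eqref{eq:growth} gives $\norm{\hw_s-w^*}=O(\eta\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
Take $z_1=(7,5,2)$, $z_2=(7,-9,2)$ and $z_3=(7,1,-1)$. These vectors are independent, with
\[
G=\begin{pmatrix}78&8&52\\8&134&38\\52&38&51\end{pmatrix},\qquad
G^{-1}\one=\frac1{294}(1,1,4)^\top>0 .
\]
So Assumption~\ref{ass} holds with $m=3$. Let $\phi(v)=\max_{j\le2}(Gv)_j-(Gv)_3$, and consider integer vectors $D=(D_1,D_2,1)\ge0$. If $D_1=D_2=0$, then $\phi(D)=1=|D|$. Otherwise,
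\[
\phi(D)\ge\tfrac57(GD)_1+\tfrac27(GD)_2-(GD)_3=6(D_1+D_2)-3\ge|D| .
\]
Let $\mathcal O$ be a neighborhood of this dataset in which $G$ is invertible, $G$ and $G^{-1}\one$ have positive entries, and $\phi(D)\ge|D|/2$ for all such $D$.

We make two observations about \eqref{eq:v} with $\tilde e_i=0$ and small $\lambda$. First, a step in which some point fires raises every entry of $Gv$ by at least $c$. Any other step starts from $Gv>0$ and lowers the entries by $O(\lambda)$. So the bound
\begin{equation}\label{eq:floor}
Gv\ge-C\lambda\one
\end{equation}
is reached within $O(1+\norm v)$ steps and then persists.

Second, suppose that \eqref{eq:floor} holds at step $l$, and that $l$ is the last step before $h$ at which point $3$ fires. Then $(Gv_l)_3\le0$, and $D=\sum_{l\le i<h}\chi_i$ has $D_3=1$. Adding a multiple of $\alpha$ does not change $\phi$, so
\begin{equation}\label{eq:hole}
\phi(v_h)=\phi(v_l+D)\ge\phi(D)-C\lambda\ge|D|/2-C\lambda .
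\end{equation}
In particular, $\norm{v_h}\ge c$.

\emph{Algorithm~\ref{alg}.} As in Step 1 of the proof of Theorem~\ref{thm:main}, $\mathcal G_s$ holds for large $s$. Lemma~\ref{lem:drift}(ii) gives $\norm{u_t}=O(1)$, and Lemma~\ref{lem:growth} gives $\norm{\hw_s-w^*}\le t^{-1+o(1)}$. Each late stage therefore starts with $\norm{v_\tau}=o(\lambda)$, and \eqref{eq:floor} holds throughout it. Let $h>\tau$ be the selected index. If point $3$ has fired in this stage before step $h$, then $\norm{v_h}\ge c$. If not, the third entry of $v_h$ is at most $o(\lambda)-\nu\alpha_3$. Either way $\norm{v_h}\ge c\lambda$, so $\norm{\hw_s-w^*}\ge c/t$.

\emph{Constant steps.} The proof of \eqref{eq:quarter} used neither obtuseness nor any Diophantine property. Firing steps raise $Gv$ by at least $c$, so the last quarter of the stage contains an iterate at which no point is violated. Lemma~\ref{lem:growth} then gives $\norm{\hw_s-w^*}=O(\eta_s)$. By \eqref{eq:contr} and Lemma~\ref{lem:drift}(ii), all iterates of stage $s$ are within $O(\eta_s)$ of $w^*$.

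Cut each stage at its selected iterate and join the pieces into one trajectory. Consider the last $\lceil K/\lambda_s\rceil=o(s)$ updates leading to $\hw_s$, for a large constant $K$. Every stage contributes at least one update, so these updates have parameters $(1+o(1))\lambda_s$ and $(1+o(1))\eta_s$. Rescale them all by $\eta_s$. Then $\norm{v_i}\le C$, with $C$ independent of $K$, and
\[
v_{i+1}=v_i+(1+o(1))\chi_i-n\lambda_s\alpha+o(\lambda_s).
\]
The first observation still applies, so \eqref{eq:floor} holds after $O(1)$ of these updates. Point $3$ must fire after that, since otherwise the third entry of $v$ would fall by $(1-o(1))nK\alpha_3>2C$. So \eqref{eq:hole} holds at $\hw_s$, up to an additional error $o(|D|)+o(1)$. This gives $\norm{\hw_s-w^*}\ge c\eta_s$.
\end{proof}

\section{Implementation remarks}\label{sec:impl}

\subsection{The cost of selection}
Finding the best iterate requires $F_\lambda$ at every step. This costs one pass over the data, or $O(n)$ operations per stochastic step if all inner products $z_i^\top z_j$ are stored. Our exponents are unchanged if each stochastic step is charged a full pass.

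\subsection{When the gain appears}
For obtuse support vectors, the full batch makes use of the favorable times deterministically. For general data, Lemma~\ref{lem:stoch} guarantees only a probability $n^{-O(1/\lambda)}$ of doing so. This is why $1/\lambda_s$ grows more slowly than $\log t_s$ in Algorithm~\ref{alg}. The $o(1)$ in Theorem~\ref{thm:main} may therefore decay slowly, and we make no claim about practical running times.

\subsection{Exceptional datasets}
The words ``almost every'' cannot be removed from Theorem~\ref{thm:peg}. Suppose that $n=m$ and that the data and $\lambda<\lambda'$ are rational. Then $\lambda\alpha$ is rational, and $v_i\equiv-i\lambda\alpha$. In the proof of Lemma~\ref{lem:land} we may take $h$ to be a multiple of a common denominator, so that $\xi=0$. It follows that Pegasos almost surely lands \emph{exactly} on $w^*$ infinitely often. The symmetric synthetic data of \cite{MNW} are also exceptional, so our theorems describe the generic counterpart of that experiment.

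\section{Conclusion}
For almost every separable dataset, keeping the best iterate of the stochastic subgradient method yields the rate $k^{-1-1/m+o(1)}$. The exponent comes from approximating the dual solution by ratios of firing counts. The full-batch method shares this gain for obtuse support vectors and can lose it entirely otherwise.

Two questions remain open. We have not characterized all datasets on which the full batch gains. We also do not know the exact exponent for constant steps, where the errors $\tilde e_i$ perturb the rotation and Theorem~\ref{thm:const}(b) is only an upper bound.

\appendix
\section{Lemma Proofs}\label{sec:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
Let $\psi_j(a)=\lambda\alpha_ja+\frac1n\max(0,-a)$ and $\Psi=\sum_{j\le m}\psi_j(z_j^\top\omega)$. Since $w^*=Z\alpha$,
\begin{align*}
F_\lambda(w)-F_\lambda(w^*)&=\frac\lambda2\norm\omega^2+\Psi+\frac1n\sum_{j>m}\max(0,1-z_j^\top w),\\
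\ip{\omega}{\bar g(w)-\lambda w^*}&=-\Psi+\frac1n\sum_{j>m\text{ violated}}z_j^\top\omega .
\end{align*}
The terms of the last sum are negative. As $\lambda\le\bar\lambda<\lambda'$, we have
\[
\psi_j(a)\ge\min\{\lambda\alpha_j,\tfrac1n-\lambda\alpha_j\}|a|\ge c\lambda|a|,
\]
so $\Psi\ge\mu\lambda\norm{P\omega}$ for some $\mu>0$. Also $\Psi\le C\norm{P\omega}$, and $\Psi=\lambda\ip{w^*}{P\omega}$ when no point is violated.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
(i) By \eqref{eq:mono} and \eqref{eq:u}, $\E[\norm{u_{i+1}}^2\mid\cF_i]\le\norm{u_i}^2+4R^2$. Apply the maximal inequality to the nonnegative supermartingale $\norm{u_i}^2+4R^2(h-i)$.

(ii) We combine a perceptron potential \cite{novikoff} with an exponential drift argument \cite{hajek}. Suppose $w_i$ is local. Write $u=u_i$, $g=g_i$ and
\[
X=Pu-R^2w^*,\qquad Y=\norm X,\qquad Y'=\norm{X+g-\lambda w^*}.
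\]
Only violated support vectors fire, so $Pg=g$ and $\ip ug\le0$. Also $\norm g^2\le R^2|\chi_i|/b=R^2\ip{w^*}g$. Hence $\norm{X+g}^2\le Y^2+2\ip ug$. It follows that, for a constant $C_1$,
\begin{equation}\label{eq:Y}
Y'\le Y+\lambda\norm{w^*},\qquad Y'^2\le Y^2+2\ip u{g-\lambda w^*}+2C_1\lambda .
\end{equation}

Fix $Y_0\ge\max\{2R^2\norm{w^*},4C_1/\mu\}$, and suppose first that $Y\ge Y_0$. Then $Y/2\le\norm{Pu}\le2Y$, and
\[
Y'-Y\le\frac{Y'^2-Y^2}{2Y}\le A-Q,\qquad A=\frac{\lambda(C_1-\ip u{w^*})}Y,\quad Q=-\frac{\ip ug}Y .
\]
Here $A$ is $\cF_i$-measurable, $|A|\le C\lambda$ and $0\le Q\le2R$. Take expectations given $\cF_i$. By \eqref{eq:mono}, $\E Q\ge A+\mu\lambda/4$. For $\theta R<1$, the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives $\log\E e^{-\theta Q}\le-\theta(1-\theta R)\E Q$. So for a small constant $\theta$,
\[
\log\E e^{\theta(Y'-Y)}\le\theta\big(\theta RA-(1-\theta R)\mu\lambda/4\big)\le-\theta\mu\lambda/8 .
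\]

Put $\Phi_i=\exp(\theta\norm{Pu_i-R^2w^*})$. Since $\norm{e_i}\le\lambda\rho\le\mu\lambda/16$, we get $\E[\Phi_{i+1}\mid\cF_i]\le e^{-c\lambda}\Phi_i$ when $Y\ge Y_0$. When $Y<Y_0$, the first bound in \eqref{eq:Y} gives $\Phi_{i+1}\le e^{C\lambda}\Phi_i\le e^{-c\lambda}\Phi_i+C\lambda$. Iterating,
\[
\E[\Phi_h1_L\mid\cF_l]\le e^{-c\lambda(h-l)}\Phi_l+C .
\]
This proves (ii), as $\Phi_i$ is within a constant factor of $e^{\theta\norm{Pu_i}}$.

(iii) Let $a_i=\one^\top v_i=\alpha^\top Gv_i$. By \eqref{eq:v}, $a_{i+1}\ge a_i+|\chi_i|-C\lambda$. If $a_i\le0$, some entry of $Gv_i$ is nonpositive, so a point fires and $a_{i+1}\ge a_i+1/2$. If $a_i>0$, then $a_{i+1}\ge-C\lambda$. The claim follows by induction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dioph}}]
It suffices to treat rational $\delta$ and $\alpha$ in a fixed cube. For real $a\ne0$ and $a'$, the points $x$ of a fixed interval with $\tnorm{ax+a'}<\epsilon$ have measure at most $C\epsilon(1+1/|a|)$. So (i) fails at $s$ on a set of measure at most $C\nu_s^{-m}t_s^{-m\delta}\sum_{N\le t_s}1/N$. This is summable in $s$.

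For (ii) we use the classical transference theorem \cite[Chapter V, Theorem XVII]{cassels} in the form of \cite[Lemma 3]{BL}. It provides $\kappa=\kappa(m)$ with the following property. If $\tnorm{y^\top\beta}\ge\kappa/X$ for all nonzero $y\in\Z^m$ with $\norm y_\infty\le Y$, then for every $v\in\R^m$ there is an integer $|N|\le X$ with $\tnorm{v-N\beta}\le\kappa/Y$.

Take $\beta=\nu_s\alpha$, $X=t_s^{1-\delta/3}/4$ and $Y=\kappa t_s^{1/m-\delta}$. The hypothesis fails on a set of measure at most $CY^m/(X\nu_s)\le Ct_s^{-2\delta/3}/\nu_s$, which is again summable. Translating $v$ by a multiple of $\beta$ moves the range of $N$ into any given block. The Borel--Cantelli lemma gives (i) and (ii).

For the last statement, fix the index set of the support vectors, for which there are finitely many choices. By Fubini's theorem, the exceptional tuples $(\alpha,\zeta_{m+1},\dots,\zeta_n)$ form a null set. We check that the map from datasets to these tuples is a submersion wherever $Z$ has full rank. The map $Z\mapsto G$ is a submersion into the symmetric matrices. For $\alpha=G^{-1}\one$, the differential $d\alpha=-G^{-1}(dG)\alpha$ is onto because $\alpha\ne0$. For fixed $Z$, each map $z_j\mapsto\zeta_j=G^{-1}Z^\top z_j$ is linear and onto. Preimages of null sets under submersions are null.
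\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stoch}}]
Put $h=l+\ell$. The second hypothesis makes $w_l,\dots,w_h$ local for every choice of samples. Choose $c$ so small that $\norm\xi_\infty\le1$ and $\norm{G\xi}_\infty<\min\{\lambda,\gamma^2-\bar\lambda\}$. The vectors
\[
D_i=\xi+(h-i)\lambda\alpha-v_i
\]
have integer entries and satisfy $D_{i+1}=D_i-\chi_i$. We choose samples that maintain
\begin{equation}\label{eq:inv}
D_i\ge0,\qquad|D_i|\le h-i .
\end{equation}
For large $K$ this holds at $i=l$. Indeed, $D_l\ge K\alpha-(B+1)\one$ and $|D_l|\le m(B+1)+\ell\bar\lambda/\gamma^2$, where $\bar\lambda<\gamma^2$.

Suppose that \eqref{eq:inv} holds at some $i<h$. We have
\[
Gv_i=G\xi+(h-i)\lambda\one-GD_i .
\]
If $D_i=0$, then $Gv_i>0$, so nothing fires and \eqref{eq:inv} persists. Otherwise, sample an index $j$ that maximizes $(GD_i)_j$ over the support of $D_i$. This keeps $D_{i+1}\ge0$, which suffices if $|D_i|<h-i$. If $|D_i|=h-i$, we need $j$ to fire. By \eqref{eq:ids}, $\norm{ZD_i}\ge\gamma\ip{w^*}{ZD_i}=\gamma|D_i|$, so
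\[
(GD_i)_j\ge\frac{D_i^\top GD_i}{|D_i|}\ge\gamma^2|D_i| .
\]
Thus $(Gv_i)_j\le\norm{G\xi}_\infty-(\gamma^2-\lambda)(h-i)<0$, and $j$ fires.

At $i=h$, \eqref{eq:inv} says that $v_h=\xi$. The chosen sequence of $\ell$ samples has probability $n^{-\ell}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:batch}}]
Choose $\kappa>0$ with $G_{jj'}\le\gamma^2-\kappa$ for all $j\ne j'$. We show by induction that $D_i\ge0$, by checking that no $j$ with $(D_i)_j=0$ fires at a step $i<h$.

If $D_i=0$, then $Gv_i=Gf_i>0$ and nothing fires. Otherwise $|D_i|\ge1$. The linear form $f\mapsto(Gf)_j-\gamma^2\one^\top f$ vanishes on $\R\alpha$, so
\[
(Gf_i)_j\ge\gamma^2\one^\top f_i-C\epsilon_1\ge\gamma^2|D_i|-C\epsilon_1 .
\]
If $(D_i)_j=0$, then also $(GD_i)_j\le(\gamma^2-\kappa)|D_i|$. Subtracting gives $(Gv_i)_j\ge\kappa-C\epsilon_1$, which is positive for small $\epsilon_1$. This completes the induction.

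Finally, $|D_h|=\one^\top f_h-\one^\top v_h\le C\epsilon_1<1$. So $D_h=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:land}}]
It suffices to treat rational $\delta<1/(2m)$. Take $s$ large, drop it from the notation, and put $T=\lceil t^{1-\delta/3}\rceil\ge t^{5/6}$. Call $i\in[t/2,t]$ an \emph{exit} if $\norm{u_i}>t^{3/4}$, and a \emph{success} if $\norm{v_i}_\infty\le t^{-1/m+\delta}$. Iterates that are not exits are local. The range $[t/2,t]$ contains at least $ct^{\delta/3}$ consecutive blocks of the form $[l_0,l_0+2T]$.

Fix a block, condition on $\cF_{l_0}$, and suppose that $l_0$ is not an exit. Lemma~\ref{lem:dioph}(ii) provides $\cF_{l_0}$-measurable $h\in(l_0+T,l_0+2T]$ and $\xi$ with
\[
v_{l_0}-(h-l_0)\nu\alpha\equiv\xi,\qquad\norm\xi_\infty\le t^{-1/m+\delta}=o(\lambda).
\]
Put $\ell=\lceil K/\lambda\rceil$ and $l=h-\ell$, where the constant $K$ is chosen below. Then $\lambda(l-l_0)/t^{3/4}\to\infty$. By Lemma~\ref{lem:drift}(ii) and Markov's inequality, there is a constant $B$, independent of $K$, such that with conditional probability at least $1/2$, either $[l_0,l]$ contains an exit or $\norm{v_l}_\infty\le B$. If there is no exit, then $v_l-\ell\nu\alpha\equiv\xi$.

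\emph{Stochastic subgradients.} Take $K$ from Lemma~\ref{lem:stoch}. Given the past, each block contains an exit or a success with probability at least $n^{-\ell}/2$. This is $t^{-o(1)}$, because $1/\lambda=o(\log t)$. So the probability that $\mathcal G_s$ occurs without a success is at most $\exp(-t^{\delta/3-o(1)})$. The Borel--Cantelli lemma completes this case.

\emph{Full-batch subgradients.} The process is deterministic, so $\mathcal G_s$ implies $\norm{v_l}_\infty\le B$. Lemma~\ref{lem:drift}(iii), started at $l_0$, gives $\one^\top v_i\ge-C\lambda$ on $[l,h]$. For large $K$, the integer vector $D_l=\xi+\ell\nu\alpha-v_l$ is nonnegative. The corresponding vectors $f_i=\xi+(h-i)\nu\alpha$ satisfy $Gf_i=G\xi+(h-i)\nu\one>0$ for $i<h$. Since $\lambda\to0$, Lemma~\ref{lem:batch} applies and gives $v_h=\xi$.
\end{proof}

\end{document}
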